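# Counting Pairs of Calls: A Short Proof of the Finite-Call Theorem for LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge's dependence on prompt wording can be estimated from how often distinct calls agree. Feng et al. (2026) bound the variance of this estimate and show that the smallest detectable prompt effect has order $1/(R\sqrt{NK})$, for $N$ items, $K$ prompts and $R$ repeats. Their proof uses an orthogonal decomposition, an exact variance formula, two covariance-matrix inequalities and a likelihood-ratio calculation. We prove the full theorem, with the same numerical constants, without these steps. The variance bound follows by completing a square in the covariances of the agreement indicators. The lower bound follows from Parseval's identity and a count of the pairs of calls that share a hidden sign. Both arguments rest on the fact that a variance is at most a quarter of the squared range.

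## 1 Introduction

Suppose a judge picks candidate A with probability .6 under one wording and .4 under another, and picks B otherwise. Two calls agree with probability .52 if they share a wording and .48 if they do not. For a judge that tosses a fair coin, both probabilities are .5. How small can this gap be before a fixed budget of calls fails to detect it?

Theorem 1 of Feng et al. (2026) answers this question for designs that cross prompts with the two candidate orders. We give a shorter proof that works directly with pairs of calls.

**Relation to existing work.** The only earlier proof of this theorem that we know is that of Feng et al. (2026, Section B.1). We keep their hard instances, their use of Cantelli's inequality, and their use of a projection to sum squared coefficients. Cai et al. (2023) study a closely related debiased statistic for groups of multinomials. They also use an orthogonal decomposition, and obtain an asymptotic detection boundary under regularity conditions.

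Sorting covariances by the overlap of their indices goes back to Hoeffding (1948) and is standard for collision testers (Goldreich & Ron, 2000; Batu et al., 2013; Diakonikolas et al., 2016). The closest analyses are those of Meir (2020), for arbitrary sets of pairs of identically distributed samples, and Garg et al. (2023), for non-identical samples with positive weights. Here the weights have both signs, and the bound must preserve their cancellation.

Random-sign alternatives are classical (Ingster & Suslina, 2003; Paninski, 2008). So is the Fourier expansion of a test for biased coins (O'Donnell, 2014; Agrawal, 2020), and similar expansions underlie the low-degree method (Kunisky et al., 2019). Our lower bound is the second-moment method in Fourier form, with a count in place of the analytic estimates.

**Contributions.** The theorem is due to Feng et al. Our contribution is to reduce it to two elementary propositions.

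*Variance from overlapping pairs.* Proposition 1 bounds the variance of any signed sum of agreement indicators. The constant $1/4$, previously obtained from a trace inequality, enters as the largest variance of an indicator.

*Resolution from counting pairs.* Proposition 2 bounds the advantage of any test by the number of pairs of calls that share a hidden sign. There are at most $4NKR^2$ such pairs, and this gives both the rate and its constant.

## 2 Crossed Calls and the Finite-Call Theorem

A cell $a=(i,k,o)$ consists of one of $N$ items, one of $K$ prompts and an order $o\in\{AB,BA\}$. There are $L=2NK$ cells. Each receives $R$ calls from a fixed law $P_a$ on a finite alphabet with at least two verdicts. All calls are independent. We treat laws as vectors with the Euclidean norm.

**The target.** For $a=(i,k,o)$, put
$$
P^q_{ik}=\tfrac12(P_{i,k,AB}+P_{i,k,BA}),\qquad 
\bar p_i=\frac1K\sum_kP^q_{ik},\qquad 
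\Delta_a=P^q_{ik}-\bar p_i .
$$
The mean prompt dispersion is $\theta=L^{-1}\sum_a\|\Delta_a\|^2$. We have $\Delta_a=\sum_{a'}\Pi_{aa'}P_{a'}$, where
$$
\Pi_{(i,k,o),(i',k',o')}=\tfrac12\,\mathbf 1\{i=i'\}\Big(\mathbf 1\{k=k'\}-\frac1K\Big).
$$
The matrix $\Pi$ is the orthogonal projection onto arrays that ignore order and sum to zero within each item. Therefore
$$
\theta=\frac1L\sum_{a,a'}\Pi_{aa'}P_a^\top P_{a'},\qquad 
\sum_{a,a'}\Pi_{aa'}^2=\operatorname{rank}\Pi=N(K-1). \tag{1}
$$

**The estimator.** Let $n_{aa'}$ count the ordered pairs of distinct calls with the first in $a$ and the second in $a'$. Thus $n_{aa}=R(R-1)$, and $n_{aa'}=R^2$ for $a\ne a'$. Let $\widehat A_{aa'}$ be the fraction of these pairs that agree. The corrected estimator of Feng et al., averaged over items, is
$$
\widehat\theta=\frac1L\sum_{a,a'}\Pi_{aa'}\widehat A_{aa'}. \tag{2}
$$

**The guarantee.** A test is a function $\phi$ of the calls with values in $[0,1]$, read as the probability of rejection. For $\eta\in(0,1)$, write $\lambda_\eta=(1-\eta)/\eta$.

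**Theorem 1** (Feng et al., 2026). *Let $N\ge1$, $K\ge2$, $R\ge2$ and $b=(K-1)/[8NK^2R(R-1)]$.*

*(i) Every array of cell laws satisfies*
$$
\mathbb E\widehat\theta=\theta,\qquad \operatorname{Var}(\widehat\theta)\le\frac{\theta}{NKR}+b .
$$

*(ii) Let $\alpha,\beta\in(0,1)$. The event $\widehat\theta>\sqrt{\lambda_\alpha b}$ has probability at most $\alpha$ if $\theta=0$, and at least $1-\beta$ if $\theta\ge C_{\alpha,\beta}/(R\sqrt{NK})$. Here $C_{\alpha,\beta}$ depends on $\alpha$ and $\beta$ alone.*

*(iii) If $K$ is even and $0<\delta\le\sqrt{\log(5/4)}/(4R\sqrt{NK})$, every test satisfies*
$$
\sup_{\theta=0}\mathbb E\phi+\sup_{\theta=\delta}\mathbb E(1-\phi)\ge\frac34 ,
$$
*where the suprema run over arrays of cell laws. Hence error levels with $\alpha+\beta<3/4$ cannot be attained uniformly at separation $\delta$.*

The null $\theta=0$ requires only that every $\Delta_a$ vanish, so it allows prompt–order interaction. Our proof gives $C_{\alpha,\beta}=\sqrt{\lambda_\alpha}+\sqrt{\lambda_\beta}+\lambda_\beta$.

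## 3 Pairs of Calls Control Both Bounds

A random variable $X$ confined to an interval of length $\ell$ stays within $\ell/2$ of the midpoint. This gives Popoviciu's inequality,
$$
\operatorname{Var}(X)\le\ell^2/4. \tag{3}
$$
It is the only variance bound used in the next two propositions. The supplement proves them and deduces Theorem 1.

**Pairs that share a call.** Two agreement indicators can be correlated only through a common call. All the correlations through one call can be collected into a single function of its verdict.

**Proposition 1** (Weighted agreements). *Let $(Z_s)$ be finitely many independent verdicts with laws $(p_s)$. Let $w_{st}=w_{ts}$ be real weights with $w_{ss}=0$, and put $g_s=\sum_tw_{st}p_t$. Then*
$$
\operatorname{Var}\Big(\sum_{s,t}w_{st}\mathbf 1\{Z_s=Z_t\}\Big)\le2\sum_s\|g_s\|^2+\frac12\sum_{s,t}w_{st}^2 .
$$

For $\widehat\theta$ and a call $s$ in cell $a$, the vector $g_s$ is a multiple of $\Delta_a$. The two sums then give the two terms of Theorem 1(i).

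**Pairs that share a sign.** Divide finitely many coins $x_s\in\{-1,1\}$ into blocks. Fix $u\in[0,1]$ and biases $\varepsilon_s\in\{-u,u\}$. Let $\sigma$ assign a sign to each block, and write $\sigma_s$ for the sign of the block containing $s$. Under $\mathbb E_\sigma$, the coins are independent with means $\sigma_s\varepsilon_s$. Under $\mathbb E_0$, they are independent and fair.

**Proposition 2** (Hidden signs). *Let $M$ be the number of unordered pairs of coins that lie in a common block. Every $[0,1]$-valued function $\phi$ of the coins satisfies*
$$
\operatorname{avg}_\sigma\mathbb E_\sigma\phi-\mathbb E_0\phi\le\frac12\sqrt{(1+u^4)^M-1},
$$
*where the average is uniform over sign assignments.*

**What the shorter proof removes.** Table 1 lists the steps that each proof needs for Theorem 1.

*Table 1: The two proofs compared.*

| Step | Feng et al. (2026) | This paper |
|---|---|---|
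| Variance | Centered one-hot vectors, three families of terms, their pairwise orthogonality, and the exact variance of each | One covariance expansion and a completed square |
| Categorical constants | An operator-norm bound from (3), and a trace bound from two uses of Cauchy–Schwarz | Inequality (3) |
| Power | Solving a quadratic and bounding its root | One chain of inequalities |
| Lower bound | Likelihood ratios for two copies of the signs, an exact $\chi^2$ identity, a $\cosh$ bound, tensorization, and total variation | Parseval, Cauchy–Schwarz, and a count of pairs |

## 4 Conclusion

The finite-call theorem follows from two facts about pairs. Pairs that share a call contribute at most a term proportional to $\theta$ to the variance. Pairs that share a hidden sign limit what any test can detect.

**Limitations and future work.** The argument bypasses the exact variance formula, a separate result that Feng et al. use for their calibrated intervals. It also relies on independence between calls, and we have not optimized the detection constants. A version of Proposition 1 for dependent calls would be a natural next step.

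**AI use statement.** An AI system wrote this paper. The proofs have not been machine-checked.

# Supplementary Material

## A Proofs

### A.1 Completing the square

**Proof of Proposition 1.** Put $I_{st}=\mathbf 1\{Z_s=Z_t\}$, so the sum is $T=2\sum_{s<t}w_{st}I_{st}$. Indicators of disjoint pairs are independent. For distinct $s,t,t'$, the indicators $I_{st}$ and $I_{st'}$ are independent given $Z_s$, with conditional means $p_t(Z_s)$ and $p_{t'}(Z_s)$. Hence
$$
\begin{aligned}
\tfrac14\operatorname{Var}(T)
&=\sum_{s<t}w_{st}^2\operatorname{Var}(I_{st})+\sum_s\sum_{t\ne t'}w_{st}w_{st'}\operatorname{Cov}\big(p_t(Z_s),p_{t'}(Z_s)\big)\\
&\le\sum_{s<t}w_{st}^2\operatorname{Var}(I_{st})+\sum_s\operatorname{Var}\big(g_s(Z_s)\big),
\end{aligned}
$$
where the second line adds the nonnegative terms with $t=t'$. An indicator has range at most $1$, and two entries of $g_s$ differ by at most $\sqrt2\,\|g_s\|$. By (3), the two variances on the right are at most $1/4$ and $\|g_s\|^2/2$. ∎

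**Proof of Theorem 1(i).** Since $\mathbb E\widehat A_{aa'}=P_a^\top P_{a'}$, unbiasedness follows from (1) and (2).

The estimator is the sum in Proposition 1 with $w_{st}=\Pi_{aa'}/(Ln_{aa'})$ for distinct calls $s$ in $a$ and $t$ in $a'$. A call $s$ in $a$ has $n_{aa'}/R$ partners in $a'$, so
$$
g_s=\frac1{LR}\sum_{a'}\Pi_{aa'}P_{a'}=\frac{\Delta_a}{LR}.
$$
Using (1), $n_{aa'}\ge R(R-1)$ and $L=2NK$, we obtain
$$
\operatorname{Var}(\widehat\theta)\le2R\sum_a\frac{\|\Delta_a\|^2}{L^2R^2}+\frac12\sum_{a,a'}\frac{\Pi_{aa'}^2}{L^2n_{aa'}}
\le\frac{2\theta}{LR}+\frac{N(K-1)}{2L^2R(R-1)}=\frac{\theta}{NKR}+b .\qquad∎
$$

### A.2 Level and power

**Proof of Theorem 1(ii).** Cantelli's inequality says that a centered variable $X$ with variance at most $v>0$ satisfies $\mathbb P(X\ge\sqrt{\lambda_\eta v})\le\eta$. At $\theta=0$, taking $X=\widehat\theta$, $v=b$ and $\eta=\alpha$ gives the level.

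For power, put $\rho=1/(R\sqrt{NK})$ and $C=\sqrt{\lambda_\alpha}+\sqrt{\lambda_\beta}+\lambda_\beta$. Since $R-1\ge R/2$, we have $b\le\rho^2/4$. By part (i), $\operatorname{Var}(\widehat\theta)\le v:=\rho\theta+\rho^2/4$. If $\theta\ge C\rho$, then
$$
\sqrt{\lambda_\alpha b}+\sqrt{\lambda_\beta v}
\le\frac\rho2\big(\sqrt{\lambda_\alpha}+\sqrt{\lambda_\beta}\big)+\sqrt{\lambda_\beta\rho\,\theta}
\le\frac{C\rho+\theta}{2}\le\theta ,
$$
where the middle step uses $\sqrt{xy}\le(x+y)/2$. So $\widehat\theta\le\sqrt{\lambda_\alpha b}$ forces $\theta-\widehat\theta\ge\sqrt{\lambda_\beta v}$. By Cantelli's inequality, this has probability at most $\beta$. ∎

### A.3 Counting even sets

**Proof of Proposition 2.** Expand $\phi(x)=\sum_Sc_S\prod_{s\in S}x_s$ over sets $S$ of coins. These monomials form an orthonormal basis under $\mathbb E_0$. Thus $c_\varnothing=\mathbb E_0\phi$, and $\sum_{S\ne\varnothing}c_S^2=\operatorname{Var}_0(\phi)\le1/4$ by (3).

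Call $S$ *even* if it contains an even number of coins from every block. Under $\mathbb E_\sigma$, the monomial of $S$ has mean $\prod_{s\in S}\sigma_s\varepsilon_s$. Its average over $\sigma$ is $\pm u^{|S|}$ if $S$ is even and zero otherwise. By Cauchy–Schwarz,
$$
\operatorname{avg}_\sigma\mathbb E_\sigma\phi-\mathbb E_0\phi
\le\sum_{S\ne\varnothing\text{ even}}|c_S|\,u^{|S|}
\le\frac12\Big(\sum_{S\ne\varnothing\text{ even}}u^{2|S|}\Big)^{1/2}.
$$
An even set of size $2j$ is a union of $j$ of the $M$ within-block pairs, so there are at most $\binom Mj$ such sets. The last sum is therefore at most $\sum_{j\ge1}\binom Mju^{4j}=(1+u^4)^M-1$. ∎

**Proof of Theorem 1(iii).** Label two verdicts $\pm1$ and give the others probability zero. Split each item's prompts into $K/2$ couples, and let the $4R$ calls of each couple form a block. Put $u=\sqrt{2\delta}<1$. Set $\varepsilon_s=u$ on the first prompt of each couple and $\varepsilon_s=-u$ on the second.

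Fair coins give $\theta=0$. Each $\sigma$ gives a fixed array of cell laws with $\bar p_i=(\frac12,\frac12)$ and $\Delta_a=\pm(\frac u2,-\frac u2)$, so $\theta=u^2/2=\delta$. The number of within-block pairs is $M=\frac{NK}2\binom{4R}2\le4NKR^2$, and hence
$$
(1+u^4)^M\le\exp(16NKR^2\delta^2)\le\frac54 .
$$
By Proposition 2, some $\sigma$ satisfies $\mathbb E_\sigma\phi-\mathbb E_0\phi\le1/4$. For this $\sigma$, $\mathbb E_0\phi+\mathbb E_\sigma(1-\phi)\ge3/4$. ∎
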